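# Step size corrected Newton iterations can be exponentially slower than iteratively reweighted least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed $L^1$ regression estimates are commonly computed by reweighted least squares or by Newton's method with a step size correction. Bissantz, Dümbgen, Munk and Stratmann proposed to improve their generalized iteratively reweighted least squares (GIRLS) algorithm by computing both steps and keeping the better one. We show that, for a fixed smoothing parameter, this can cause an exponential slowdown. For every $d\ge10$ we construct a regression problem with $d$ parameters and at most $3d^2$ observations, whose entries are integers with $O(d)$ bits. Started at the least squares estimator, GIRLS reduces the optimality gap to at most $2^{-d}$ times its initial value in five steps. From the same point, Newton's method and the combined algorithm remove at most a fraction $2^{-d}$ of the gap in $2^{d-1}-2$ steps. This holds for exact line search and for the usual Armijo, Goldstein and Wolfe searches that try the unit step first. The same data serve for the square root smoothing of the absolute value, Huber's loss and the log-cosh loss. For the square root smoothing, with exact line search or Armijo step halving, the bound is optimal up to the constant in the exponent.

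**AMS subject classification:** primary 65K05; secondary 62J05, 90C53, 90C60

**Keywords:** $L^1$ regression, quantile regression, Huber's estimator, reweighted least squares, Newton's method, exact line search, exponential lower bound

# 1 Introduction

Given observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, with a design of rank $d$, the $L^1$ regression estimator minimizes

$$F(m)=\sum_{i=1}^n|r_i(m)|,\qquad r_i(m)=Y_i-X_i^\top m .$$

To apply smooth methods, one fixes $\delta>0$ and replaces $F$ with

$$F_\delta(m)=\sum_{i=1}^n\sqrt\delta\;h\big(r_i(m)/\sqrt\delta\big).$$

The standard choice is $h(s)=(1+s^2)^{1/2}$. Alternatives are $h(s)=\log\cosh s$ and Huber's (1964) loss, which equals $s^2/2$ for $|s|\le1$ and $|s|-1/2$ otherwise. Put $\omega(s)=s/h'(s)$ and $\omega(0)=1$. We compare three ways of passing from an iterate $m$ to its successor $m^+$.

GIRLS: Solve a weighted least squares problem, that is, set

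$$m^+=m-B(m)^{-1}\nabla F_\delta(m),\qquad B(m)=\sum_{i=1}^n\frac{X_iX_i^\top}{\sqrt\delta\;\omega(r_i(m)/\sqrt\delta)} .$$

NEWTON: Set $m^+=m+t\Delta$, where $\Delta=-D^2F_\delta(m)^{-1}\nabla F_\delta(m)$ and $t$ comes from a step size rule.

HYBRID: Compute both candidates and keep the one with the smaller value of $F_\delta$, or of $F$.

Bissantz et al. (2009) proved that GIRLS converges under weak assumptions, and geometrically in regular unconstrained problems. In their simulation with fixed $\delta$, GIRLS was more efficient than the step size corrected Newton method for about eight iterations, after which the latter caught up. This led them to suggest the hybrid. The suggestion looks safe, because each hybrid step gains at least as much as a GIRLS step from the same point.

We show that the initial lead of GIRLS can last for exponentially many iterations, and that the hybrid can forfeit it. In our example five GIRLS steps nearly solve the problem. The other two algorithms run through the vertices of a cube in the order of a binary counter. A line search does not help, because every unit step along this path is almost exactly optimal on its line.

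The difficulties of Newton's method for small $\delta$ are well known in total variation denoising (Vogel & Oman 1996, Chan, Golub & Mulet 1999). Rigorous negative results mostly concern functions designed along a prescribed trajectory. Cartis, Gould & Toint (2010) obtain slow convergence for nonconvex functions in this way. Mascarenhas (2008) and Jarre & Toint (2016) give examples in which Newton's method with a line search fails to reach a stationary point. The oracle bounds of Arjevani, Shamir & Shiff (2019) cover all second order methods, but use a dimension that grows with the number of steps.

Exponential bounds for small instances are classical in linear programming; see Klee & Minty (1972) and, for interior trajectories, Megiddo & Shub (1989). The bound of Allamigeon et al. (2018) for path following methods uses coefficients with exponentially many bits. Closest in spirit to our work are the examples of Friedmann (2009) and Fearnley (2010) for strategy and policy iteration, which are Newton type methods for piecewise linear equations. We take from them the idea of simulating a binary counter. We are not aware of an earlier superpolynomial lower bound for Newton's method with line search on a convex regression problem of polynomial bit size. On the side of reweighted least squares, upper bounds for various versions are given by Daubechies et al. (2010), Beck (2015), Ene & Vladu (2019) and Peng, Kümmerle & Vidal (2022).

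Section 2 explains the mechanism for the sample median. Section 3 contains the lower bound (Theorem 1), its proof and a complementary upper bound (Theorem 2). Section 4 transfers the result to quantile regression, Huber's estimator and logistic regression with offsets. Throughout, $\delta$ stays fixed during the iteration, and all statements concern the worst case.

# 2 The sample median with the Newton algorithm

From now on we identify an observation with its residual $r$, an affine function of $m$. Take $\delta=1$ and Huber's loss. Suppose that at a point $v$ every residual is either zero or larger than one in modulus. Then the Newton direction solves

$$\Big(\sum_{r:\,r(v)=0}\nabla r\,\nabla r^\top\Big)\Delta=-\sum_r\operatorname{sgn}(r(v))\,\nabla r,\tag{1}$$

where $\operatorname{sgn}(0)=0$. Thus the Hessian depends only on the observations that are fitted exactly.

For example, let $d=1$, $X_i=1$ and $Y_i=i(|i|+1)$ for $-K\le i\le K$. At $m=Y_i$ with $i\ge1$ we have $F_1'(m)=2i$ and $F_1''(m)=1$. The unit step leads to $Y_i-2i=Y_{i-1}$. It decreases $F_1$ by $2i(2i-1)$, which is at least half of the linear prediction $4i^2$, so backtracking accepts it. Started at $Y_K$, Newton's method visits every observation on its way to the median. As in Cartis, Gould & Toint (2010), the curvature is concentrated at the iterates.

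This example spends an observation on each step, and an exact line search solves it at once. Both defects disappear in higher dimensions. There, few hyperplanes have exponentially many intersection points, so observations can be reused. Moreover, a residual that changes sign halfway through a step is absent from the Hessian in (1), and yet it can flatten the objective so that the line search stops at $t=1$.

# 3 The lower bound

## 3.1 Main theorem

We first specify the losses and the step size rules.

**Definition 1.** An even function $h$ with $0\le h(0)\le1$ is an *admissible loss* if $h'(s)=\int_0^sh''(u)\,du$ for an even function $h''\ge0$ which is non-increasing on $[0,\infty)$ and satisfies

$$\int_0^\infty h''(u)\,du=1,\qquad 1-2s^2\le h''(s)\le\min(1,|s|^{-3}).$$

The three losses in Section 1 are admissible.

**Definition 2.** Let $\psi(t)=F_\delta(m+t\Delta)$, where $\Delta$ is the Newton direction at $m$. A step size rule is *standard* if it returns a number between $1$ and a minimizer of $\psi$, endpoints included, whenever

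$$\frac12\le\frac{\psi(1)-\psi(0)}{\psi'(0)}\le\frac12+2^{-d}\qquad\text{and}\qquad|\psi'(1)|\le2^{-d}|\psi'(0)|.\tag{2}$$

Nothing is required when (2) fails.

Condition (2) says that the value and slope of $\psi$ at $t=1$ are nearly those of the quadratic model. The following rules are standard:

- the unit step, and exact line search over $[0,1]$ or $[0,\infty)$;
- any search that tries $t=1$ first and accepts it under Armijo's condition with constant at most $1/2$, possibly together with a weak or strong Wolfe condition with constant at least $2^{-d}$;
- Goldstein's rule with constant at most $1/2-2^{-d}$, started at $t=1$;
- shortening the unit step to the vertex of the parabola determined by $\psi(0)$, $\psi'(0)$ and $\psi(1)$, when that vertex lies in $(0,1)$.

Rescaling the data reduces everything to $\delta=1$. We write $E(m)=F_1(m)-\min F_1$ for the optimality gap.

**Theorem 1.** (Exponential separation).
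*There is an absolute constant $C$ such that for every $d\ge10$ there exist $n\le3d^2$ observations in $\mathbb Z^d\times\mathbb Z$, with entries at most $2^{Cd}$ in modulus, whose unique least squares estimator is $0$ and which have the following properties. Let $\delta=1$, let $h$ be any admissible loss, and start at $m^{(0)}=0$. Then $E(0)\ge2^d$, and:*

*(a) For every standard step size rule, the Newton iterates are well defined and satisfy*

$$E(m^{(k)})\ge(1-2^{-d})\,E(0)\qquad\text{for }0\le k\le2^{d-1}-2 .$$

*(b) The same holds for the hybrid with a standard step size rule, whether the candidates are compared by $F_1$ or by $F$.*

*(c) The GIRLS iterates satisfy*

$$E(m^{(k)})\le2^{-d(k-4)}\,E(0)\qquad\text{for all }k\ge4 .$$

Before constructing the data we collect some elementary facts. We write $\|y\|_B^2=y^\top By$.

**Lemma 1.** *Let $h$ be admissible.*

*(i) We have $|h'(s)-s|\le|s|^3$, $\ |h'(s)-\operatorname{sgn}s|\le s^{-2}$ and $\big|h(s)-|s|\big|\le2$.*

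*(ii) The function $\omega$ is even, non-decreasing on $[0,\infty)$ and $3$-Lipschitz, and $\max(1,|s|)\le\omega(s)\le3\max(1,|s|)$.*

*(iii) With $g=\nabla F_1(m)$ and $B=B(m)$, the GIRLS step satisfies*

$$\tfrac12\,g^\top B^{-1}g\le F_1(m)-F_1(m^+)\le g^\top B^{-1}g=\|m^+-m\|_B^2 .$$

*Proof.* Part (i) follows by integration.

On $[0,\infty)$ the function $h'$ is concave and at most $\min(s,1)$. It is at least $5s/6$ on $[0,1/2]$ and at least $5/12$ beyond. This gives the monotonicity of $\omega$ and the two bounds. The derivative $\omega'=(h'-sh'')/h'^2$ is at most $2s^3/(5s/6)^2\le3$ on $(0,1/2]$, and at most $1/h'\le3$ beyond.

Finally, $u\mapsto h(\sqrt u)$ is concave by (ii), so $h(z)\le h(s)+(z^2-s^2)/(2\omega(s))$. Summation over the residuals yields the quadratic approximation from above

$$F_1(m+y)\le F_1(m)+g^\top y+\tfrac12\|y\|_B^2\tag{3}$$

of Bissantz et al. (2009). It implies the first inequality in (iii). The second one follows from convexity. $\square$

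## 3.2 A binary counter

Let $N=d-1$, and let $e_1,\dots,e_d$ be the standard basis. For $0\le k<2^N$ let $v_k\in\{0,1\}^N\times\{0\}$ be the vertex with $k=\sum_{i\le N}2^{i-1}v_{k,i}$. For $k\le2^N-2$, the *type* of $v_k$ is the least $j$ with $v_{k,j}=0$. The increment at a vertex of type $j$ is

$$p_k:=v_{k+1}-v_k=e_j-\sum_{i<j}e_i .$$

Define $\nu_1=d$, $\nu_2=\dots=\nu_N=1$ and, recursively, $f_j=\nu_j+\sum_{i<j}f_i$. Then $f_j\le2^jd$. Put

$$\phi_k=\sum_{i=1}^N(f_i-\nu_iv_{k,i})\,e_i+e_d .$$

This vector will be proportional to the negative gradient at $v_k$. If $v_k$ has type $j$, then

$$\phi_{k+1}^\top p_k=0,\qquad\phi_k^\top p_k=N+j,\qquad\phi_{k+1}^\top p_{k-1}=d\quad(k\ge1).\tag{4}$$

The first identity is the recursion for $f_j$. The other two follow from it and from $\phi_k-\phi_{k+1}=\sum_i\nu_ip_{k,i}e_i$. For the third, note that one of two consecutive increments is $e_1$, while the other has first coordinate $-1$.

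For $1\le j\le N$ let

$$\ell_j(m)=\sum_{i<j}2^{-i}(1-m_i)+2^{1-j}m_j .$$

This function vanishes at the vertices of type $j$ and lies in $[2^{-N},1]$ at all other vertices. For $i\in\{1,\dots,N\}\setminus\{j\}$ and $\beta\in\{0,1\}$ define

$$q_{ij}(m)=\begin{cases}m_i+m_j-1,&i<j,\\ m_i,&i>j,\end{cases}\qquad K_{ij\beta}=\begin{cases}f_i-\nu_i+2^{-i}(N+j),&i<j,\\ f_i-\nu_i\beta,&i>j.\end{cases}$$

Since $f_i-\nu_i\ge d$ for $i\ge2$, we always have $K_{ij\beta}\ge1+N/2>5$. If $v_k$ has type $j$, then

$$\nabla\ell_j^\top p_k=1,\qquad\nabla q_{ij}^\top p_k=0 .\tag{5}$$

The *forms of level $j$* are the following affine functions:

$$\ell_j\ \ (\text{listed }j\text{ times}),\qquad\ell_j+m_d,\qquad\ell_j+K_{ij\beta}(q_{ij}-\beta)\quad(i\ne j,\ \beta\in\{0,1\}).$$

Let $\mathcal A$ be the list of the forms of all levels, with multiplicities. Let $\mathcal A_k$ consist of those that vanish at $v_k$, and set $H_k=\sum_{a\in\mathcal A_k}\nabla a\,\nabla a^\top$.

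**Lemma 2.** *For $0\le k\le2^N-2$ the following statements hold.*

*(i) Every $a\in\mathcal A\setminus\mathcal A_k$ satisfies $|a(v_k)|\ge2^{-N}$.*

*(ii) $H_kp_k=\sum_{a\in\mathcal A_k}\nabla a=\phi_k$.*

*(iii) $H_k\succeq(4d)^{-1}I$, and $p_{k-1}^\top H_kp_{k-1}\ge2d$ if $k\ge1$.*

*(iv) There are vectors $u_0,\dots,u_N\in2^{-N}\mathbb Z^N\times\{0\}$ of norm $2^{O(d)}$, independent of $k$, such that*

$$\sum_{a\in\mathcal A}\operatorname{sgn}(a(v_k))\,\nabla a=u_0+Ne_d+\sum_{i=1}^N(2v_{k,i}-1)\,u_i-\phi_k .$$

*Proof.* Let $j$ be the type of $v_k$. At a vertex, each term $K(q-\beta)$ is either zero or larger than $5$ in modulus. This proves (i) and identifies $\mathcal A_k$. It consists of the $j$ copies of $\ell_j$, the form $\ell_j+m_d$, and one form of level $j$ for each $i\ne j$. That form has $\beta=0$ if $i<j$ and $\beta=v_{k,i}$ if $i>j$. Hence $\mathcal A_k$ has $N+j$ members.

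(ii) By (5), $\nabla a^\top p_k=1$ for all $a\in\mathcal A_k$, which gives the first equality. The sum of the gradients has last coordinate $1$. Its $i$-th coordinate is $f_i-\nu_iv_{k,i}$ for $j<i\le N$, and $K_{ij0}-2^{-i}(N+j)=f_i-\nu_i$ for $i<j$. So it agrees with $\phi_k$ outside coordinate $j$. Both vectors have inner product $N+j$ with $p_k$, and $p_{k,j}=1$. Hence they agree in coordinate $j$, too.

(iii) Suppose that $|\nabla a^\top y|\le1$ for all $a\in\mathcal A_k$. Then $|\nabla\ell_j^\top y|\le1$, $|y_d|\le2$ and $|\nabla q_{ij}^\top y|\le1/2$ for $i\ne j$. The identity $e_j=\nabla\ell_j+\sum_{i<j}2^{-i}\nabla q_{ij}$ gives $|y_j|\le3/2$, and so $|y_i|\le2$ for all $i$. By homogeneity, $\|y\|^2\le4d\,y^\top H_ky$ for every $y$.

Now let $i$ be the type of $v_{k-1}$. Exactly one of $i$ and $j$ equals $1$, and in both cases $\nabla q_{ij}^\top p_{k-1}=1$. Also $|\nabla\ell_j^\top p_{k-1}|\le1$. The member of $\mathcal A_k$ belonging to $i$ therefore has slope at least $N/2$ along $p_{k-1}$. Finally, $N^2/4\ge2d$ for $N\ge9$.

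(iv) Count the vanishing forms with sign $+1$ for the moment. By (ii), this adds $\phi_k$ to the sum. Consider an arbitrary level $l$. The forms $\ell_l$ and $\ell_l+m_d$ now have sign $+1$ at every vertex $v$. The form with indices $(i,l,\beta)$ has sign $+1$ if $q_{il}(v)\ge\beta$, and $-1$ otherwise.

For $i>l$, the signs for $\beta=0$ and $\beta=1$ are thus $1$ and $2v_i-1$. For $i<l$, the two forms have the same gradient, and their signs add up to $2q_{il}(v)=(2v_i-1)+(2v_l-1)$. Collecting terms gives the formula, since only the $N$ forms $\ell_l+m_d$ involve $m_d$. $\square$

## 3.3 The data

Let $S=(2^{C_0d}N)^2$, where $C_0$ is a large absolute integer. We write $O_*(x)$ for a quantity of norm at most $2^{cd}x$, where $c$ is an absolute constant that does not depend on $C_0$. We write $x\gtrsim y$ if $x\ge2^{-cd}y$. Only finitely many such constants $c$ occur, and $C_0$ is chosen after all of them. Thus a term $O_*(S^\alpha)$ is negligible against a term $\gtrsim S^{\alpha'}$ whenever $\alpha<\alpha'$. The coefficients of the forms, the $\phi_k$ and the $u_i$ are all $O_*(1)$.

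Put

$$V=S(S-1),\qquad W=\frac{S^3(V+NS)}{2N},\qquad w=V\sum_{i=1}^N\Big(\frac{\nu_i}2-f_i\Big)e_i-Su_0 .$$

Then $S^5/(2N)\le W\le S^5$ and $w=O_*(S^2)$. There are five groups of residuals:

$$\begin{aligned}
&\text{(R1)}&&S\,a(m),&&a\in\mathcal A,\\
&\text{(R2)}&&\tfrac14V\nu_i(2m_i-1)-Su_i^\top m-2^iS^{3/2},&&1\le i\le N,\\
&\text{(R3)}&&w^\top m+S^3,\\
&\text{(R4)}&&W\big(1-S^{-3}m_d\pm(m_i-\tfrac12)\big),&&1\le i\le N,\ \text{both signs},\\
&\text{(R5)}&&m_l+S^{11}\quad\text{and}\quad m_l-b_l-S^{11},&&1\le l\le d .
\end{aligned}$$

Here $b=\sum r(0)\nabla r=O_*(S^{10})$, the sum being taken over (R1)–(R4).

Group (R1) steers the Newton direction. Group (R2) changes sign halfway through the steps and, together with (R3), adjusts the gradient. Group (R4) places the minimizer far away in the direction $e_d$. Group (R5) consists of outliers which make $\sum_rr(0)\nabla r$ vanish. The design has rank $d$, so $0$ is the unique least squares estimator.

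All coefficients are integers of modulus at most $S^{12}\le2^{24(C_0+1)d}$. The number of residuals is $\frac52N^2+\frac92N+3\le3d^2$. By Lemma 1(i), $F_1-F=O_*(1)$ uniformly.

**Lemma 3.** *For $0\le k\le2^N-2$ and $\|y\|\le dS^{-5/2}$,*

$$\nabla F_1(v_k+y)=S^2(H_ky-\phi_k)+O_*(S^{-1}),\qquad D^2F_1(v_k+y)=S^2H_k+O_*(S^{-1}).$$

*Proof.* At $v_k$ the $i$-th residual in (R2) has sign $2v_{k,i}-1$. The residuals in (R3) and (R4) are positive, and the two members of each pair in (R5) have opposite signs. By Lemma 2(iv),

$$\begin{aligned}
\sum_r\operatorname{sgn}(r(v_k))\nabla r
&=S\Big(u_0+Ne_d+\sum_i(2v_{k,i}-1)u_i-\phi_k\Big)\\
&\quad+\sum_i(2v_{k,i}-1)\Big(\frac{V\nu_i}2e_i-Su_i\Big)+w-(V+NS)e_d\\
&=-S\phi_k-V\phi_k=-S^2\phi_k .
\end{aligned}$$

Let $r(v_k)\ne0$. Lemma 2(i) and inspection of (R2)–(R5) show that $|r(v_k)|\gtrsim S$ and $\nabla r=O_*(|r(v_k)|)$. Hence $r(v_k+y)$ has the same sign and at least half the modulus. By Lemma 1(i) and Definition 1, this residual contributes $\operatorname{sgn}(r(v_k))\nabla r+O_*(S^{-1})$ to the gradient and $O_*(S^{-1})$ to the Hessian.

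The remaining residuals are $r=Sa$ with $a\in\mathcal A_k$. For these, $s=r(v_k+y)=S\nabla a^\top y$ is $O_*(S^{-3/2})$. So $h'(s)=s+O_*(S^{-9/2})$ and $h''(s)=1+O_*(S^{-3})$. They contribute $S^2H_ky$ and $S^2H_k$, respectively, up to $O_*(S^{-1})$. $\square$

Next we locate the minimum. Let

$$m^\circ=(\tfrac12,\dots,\tfrac12,S^3),\qquad\|y\|_\circ=S^{-3}|y_d|+\max_{i\le N}|y_i| .$$

All residuals in (R4) vanish at $m^\circ$, and

$$\max_{r\in\text{(R4)}}|\nabla r^\top y|=W\|y\|_\circ,\qquad\sum_{r\notin\text{(R4)}}|\nabla r^\top y|=O_*(S^4)\,\|y\|_\circ .\tag{6}$$

Hence $F(m)-F(m^\circ)$ lies between $(W-O_*(S^4))\|m-m^\circ\|_\circ$ and $O_*(W)\|m-m^\circ\|_\circ$. Since $\|m^\circ\|_\circ=3/2$, we obtain

$$E(0)\ge W\ge2^d,\qquad\|m-m^\circ\|_\circ=O_*(1)\quad\text{on }\mathcal L:=\{m:F_1(m)\le F_1(0)\}.\tag{7}$$

## 3.4 The Newton and hybrid iterates

Errors must be controlled over exponentially many steps. An exact line search passes them on to first order, but only along the most recent increment. We therefore use neighbourhoods that are elongated in this direction. With $\tau=S^{-5/2}$, $\eta=S^{-11/4}$ and $p_{-1}=0$, let

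$$U_k=\{v_k+\theta p_{k-1}+y:\ |\theta|\le\tau,\ \|y\|\le\eta\}.$$

Lemma 3 applies throughout $U_k$.

**Lemma 4.** *Let $0\le k\le2^N-3$ and $m\in U_k$. A Newton step from $m$ with a standard step size is well defined, ends in $U_{k+1}$ and decreases $F_1$ by at least $5S^2$.*

*Proof.* Write $m=v_k+\theta p_{k-1}+y$ as above, and let $j$ be the type of $v_k$. Lemmas 2 and 3 give $D^2F_1(m)\succeq S^2(8d)^{-1}I$ and

$$\nabla F_1(m)=S^2H_k(m-v_{k+1})+O_*(S^{-1})=D^2F_1(m)(m-v_{k+1})+O_*(S^{-1}).$$

Consequently,

$$\Delta=v_{k+1}-m+O_*(S^{-3})=p_k-\theta p_{k-1}+O_*(\eta).$$

For $|s|\le\tau$ it follows that

$$m+(1+s)\Delta=v_{k+1}+sp_k+O_*(S^{-3})\in U_{k+1}.\tag{8}$$

Now apply Lemma 3 at $v_{k+1}$ and use $\phi_{k+1}^\top p_k=0$. This gives

$$S^{-2}\psi'(1+s)=s\,p_k^\top H_{k+1}p_k+\theta\,\phi_{k+1}^\top p_{k-1}+O_*(\eta).\tag{9}$$

The coefficient of $s$ is at least $2d$ by Lemma 2(iii). The second term is at most $d\tau$ in modulus by (4), and the remainder is negligible against $\tau$. Hence $\psi'(1-\tau)<0<\psi'(1+\tau)$. Since $\psi$ is convex, all its minimizers lie in $(1-\tau,1+\tau)$.

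It remains to verify (2). By (9), Lemma 3 and (4),

$$\psi'(1)=O_*(1),\qquad\psi'(0)=-(N+j)S^2+O_*(1).$$

By Lemma 3, $F_1$ varies by $O_*(1)$ on each of $U_k$ and $U_{k+1}$. So $\psi(0)-\psi(1)=F(v_k)-F(v_{k+1})+O_*(1)$. We compute the latter difference group by group.

Group (R1) contributes $O_*(S)$, and the groups (R4) and (R5) contribute zero. At a vertex $v$, the $i$-th residual in (R2) has modulus

$$\tfrac14V\nu_i-(2v_i-1)2^iS^{3/2}+O_*(S).$$

Since $\sum_i2^{i-1}p_{k,i}=1$, this group contributes $4S^{3/2}+O_*(S)$. Finally, (R3) contributes

$$-w^\top p_k=\tfrac12V(\phi_k+\phi_{k+1})^\top p_k+O_*(S).$$

Using (4) we arrive at

$$\psi(0)-\psi(1)=\tfrac12(N+j)S^2+4S^{3/2}+O_*(S).$$

The ratio in (2) therefore equals $\frac12+4S^{-1/2}/(N+j)+O_*(S^{-1})$, and (2) holds. A standard rule thus returns some $t\in[1-\tau,1+\tau]$, and (8) applies. By convexity $\psi(t)\le\psi(1)$, so the decrease is at least $\frac12(N+j)S^2\ge5S^2$. $\square$

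For $y\in\mathbb R^d$ we write $y'=(y_1,\dots,y_N)$.

**Lemma 5.** *Let $0\le k\le2^N-2$ and $m\in U_k$. The GIRLS step from $m$ decreases $F_1$ by at most $2S^2$, and $(m^+-m)'=O_*(S^{-3/2})$.*

*Proof.* Let $j$ be the type of $v_k$ and $z=\nabla\ell_j+e_d$. At $m$ the residuals in (R4) are at most $2W$ in modulus, so their values of $\omega$ are at most $6W$. The residual $S(\ell_j+m_d)$ is $O_*(S^{-3/2})$, so its value of $\omega$ is at most $3/2$. Keeping only these terms of $B=B(m)$, we get

$$\|y\|_B^2\ge\tfrac13W\|y'\|^2+\tfrac23S^2(z^\top y)^2 .\tag{10}$$

By Lemma 3, $g=\nabla F_1(m)$ can be written as $g_dz+\xi$, where $g_d=-S^2+O_*(1)$, $\xi_d=0$ and $\xi=O_*(S^2)$. Hence

$$g^\top B^{-1}g=\max_y\big(2g^\top y-\|y\|_B^2\big)\le\frac{3g_d^2}{2S^2}+\frac{3\|\xi\|^2}W\le2S^2 .$$

Both claims now follow from Lemma 1(iii) and (10). $\square$

*Proof of Theorem 1(a) and (b).* We have $0\in U_0$. Lemma 4 and induction give $m^{(k)}\in U_k$ for the Newton iterates with $k\le2^N-2$. By Lemma 5, the Newton candidate beats the GIRLS candidate at each of these steps by at least $3S^2$ in $F_1$. As $F-F_1=O_*(1)$, it also wins in $F$. So the hybrid iterates lie in $U_k$ as well. For $m\in U_k$, convexity and Lemma 3 give

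$$E(0)-E(m)\le-\nabla F_1(0)^\top m=O_*(S^2).$$

By (7), this is at most $2^{-d}E(0)$. $\square$

## 3.5 The GIRLS iterates

The first GIRLS step gains little, but it moves $m_d$ away from zero. This lowers the weights of the residuals $S(\ell_j+m_d)$, and the following steps grow rapidly. The hybrid discards that first step every time.

*Proof of Theorem 1(c).* Let $\hat m$ minimize $F_1$. This point and all GIRLS iterates lie in $\mathcal L$.

**Preliminary estimates.** Put $s=W\|\hat m-m^\circ\|_\circ$. Multiply $\nabla F_1(\hat m)=0$ by $\hat m-m^\circ$, and use (6) and $|h'|\le1$. This gives

$$h'(s)\,s\le\sum_{r\in\text{(R4)}}h'(r(\hat m))\,r(\hat m)=O_*(S^{-1})\,s .$$

Therefore

$$h'(r(\hat m))=O_*(S^{-1})\quad\text{and}\quad|r(\hat m)|\le1\qquad\text{for }r\in\text{(R4)}.\tag{11}$$

For $m\in\mathcal L$ write

$$y=m-\hat m,\qquad\mu(m)=W\|y\|_\circ,\qquad\gamma(m)=\min_j\omega\big(S(\ell_j(m)+m_d)\big).$$

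By (7), $\mu=\mu(m)$ is $O_*(W)$. For $r\in\text{(R4)}$ let $t=|\nabla r^\top y|\le\mu$. Then (11) and Lemma 1(ii) give

$$(2+t)/4\le\omega(r(m))\le3(2+\mu).\tag{12}$$

Since $t^2/(2+t)$ is increasing, it follows that

$$\sum_{r\in\text{(R4)}}\frac{(\nabla r^\top y)^2}{\omega(r(m))}\le\frac{8N\mu^2}{2+\mu}.\tag{13}$$

The other residuals satisfy

$$\sum_{r\notin\text{(R4)}}\frac{(\nabla r^\top y)^2}{\omega(r(m))}=O_*\Big(S^4+\frac{S^8}{\gamma(m)}\Big)\|y\|_\circ^2 .\tag{14}$$

Indeed, the residuals $S(\ell_j+m_d)$ account for the second term. Those in (R5) have $|\nabla r^\top y|\le S^3\|y\|_\circ$ and exceed $S^{11}/2$ in modulus on $\mathcal L$. The rest do not involve $m_d$, have gradients $O_*(S^2)$, and have $\omega\ge1$.

**The first four steps.** We claim that

$$\gamma(m^{(k)})\gtrsim S^{\min(k,4)}\qquad\text{for all }k\ge0 .\tag{15}$$

This is trivial for $k=0$. Suppose that it holds for some $k\le3$, and take $m=m^{(k)}$. By (13) and (14), $\|y\|_B^2=O_*(S^{8-k})$. Convexity gives $g^\top y\ge E(m)$. By Lemma 1(iii) and the Cauchy–Schwarz inequality, the next step decreases $F_1$ by at least $E(m)^2/(2\|y\|_B^2)$.

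If $E(m)\ge E(0)/2$, this decrease is $\gtrsim S^{k+2}$ by (7). Otherwise $F_1$ has already dropped by at least $W/2\gtrsim S^{k+2}$. In both cases monotonicity, convexity and Lemma 3 show that, for every $l\ge k+1$,

$$S^{k+2}\lesssim F_1(0)-F_1(m^{(l)})\le-\nabla F_1(0)^\top m^{(l)}=\big(S^2+O_*(1)\big)m^{(l)}_d+O_*(S^2)\,\big\|(m^{(l)})'\big\| .\tag{16}$$

For $k=0$ take $l=1$. Lemma 5 gives $(m^{(1)})'=O_*(S^{-3/2})$, so (16) yields $m_d^{(1)}\gtrsim1$. Moreover, $\ell_j(m^{(1)})=\ell_j(0)+O_*(S^{-3/2})$ and $\ell_j(0)\ge0$. Hence $\gamma(m^{(1)})\gtrsim S$.

For $1\le k\le3$, (7) shows that $(m^{(l)})'$ and all $\ell_j(m^{(l)})$ are $O_*(1)$. So (16) yields $m_d^{(l)}\gtrsim S^k$, and $\gamma(m^{(l)})\gtrsim S^{k+1}$ for every $l\ge k+1$. These four induction steps prove (15).

**Contraction.** Let $m=m^{(k)}$ with $k\ge4$, and put $y^+=m^+-\hat m$. The definition of the step and the equation $\sum_rh'(r(\hat m))\nabla r=0$ give

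$$By^+=-\sum_r\frac{r(\hat m)}{\omega(r(m))}\nabla r=\sum_rh'(r(\hat m))\,\frac{\omega(r(m))-\omega(r(\hat m))}{\omega(r(m))}\,\nabla r .$$

As in the local analysis of Daubechies et al. (2010), we multiply by $y^+$ and apply the Cauchy–Schwarz inequality. Since $\omega$ is $3$-Lipschitz, (11) and (13)–(15) yield

$$\|y^+\|_B^2\le9\sum_rh'(r(\hat m))^2\,\frac{(\nabla r^\top y)^2}{\omega(r(m))}=O_*(S^{-2})\frac{\mu^2}{2+\mu}+O_*(S^4)\frac{\mu^2}{W^2}.$$

By (6) and (12), the left side is at least $\mu(m^+)^2/(3(2+\mu))$. As $2+\mu=O_*(W)$ and $W\gtrsim S^5$, we conclude that $\mu(m^+)^2=O_*(S^{-1})\,\mu(m)^2$. In particular, $\mu(m^+)\le S^{-1/3}\mu(m)$.

Finally, $|h'|\le1$ and (6) give $E(m)=O_*(\mu(m))$. For $k\ge5$ we obtain

$$E(m^{(k)})=O_*(W)\,S^{-(k-4)/3}\le2^{-d(k-4)}E(0).$$

The case $k=4$ follows from monotonicity. $\square$

## 3.6 An upper bound

The quadratic approximation (3) also limits how slow Newton's method can be.

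**Theorem 2.** (Upper bound for Newton's method).
*Let $h(s)=(1+s^2)^{1/2}$ and $\delta=1$. Consider arbitrary data with a design of rank $d$ and an arbitrary starting point, and put $R=F_1(m^{(0)})$. Let the step size be found by halving, from $t=1$, until Armijo's condition holds with a constant $\alpha\in(0,1/2]$. Then the Newton iterates satisfy*

$$E(m^{(k)})\le\frac{8R^4}{\alpha k}\qquad\text{for }k\ge1 .$$

*For exact line search the bound holds with $\alpha=1$. The same bounds hold for the hybrid with selection by $F_1$.*

*Proof.* Let $F_1(m)\le R$, $H=D^2F_1(m)$ and $\lambda^2=\|\Delta\|_H^2=-\psi'(0)$. Here $\omega=h$, $h''=h^{-3}$ and $1\le h(r(m))\le R$. Hence $B(m)\preceq R^2H$. By (3), $\psi(t)\le\psi(0)-t\lambda^2/2$ for $0\le t\le R^{-2}$. Each step therefore decreases $F_1$ by at least $\alpha\lambda^2/(2R^2)$.

For the minimizer $\hat m$ we have $\|m-\hat m\|_H\le\sum_r|r(m)-r(\hat m)|\le2R$. Convexity then gives $E(m)\le2R\lambda$. Thus

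$$E(m^+)\le E(m)-\frac{\alpha E(m)^2}{8R^4},$$

so $1/E$ increases by at least $\alpha/(8R^4)$ per step, as long as $E>0$. $\square$

Consider all data of the size described in Theorem 1, with starting point $0$. Then $R\le2^{O(d)}$. For the loss and the step size rules of Theorem 2, with $\alpha$ fixed, the worst-case number of steps needed to reach $E\le1$ is therefore $2^{\Theta(d)}$.

**Remark 1.** The convergence proof of Bissantz et al. (2009) rests on the fact that $F_\delta(m^+)$ does not exceed the minimum of the approximation from above at $m$. The hybrid with selection by $F_\delta$ has this property too. By Theorem 1(b), this property alone cannot yield an iteration bound that is polynomial in the size of the data, even on problems that GIRLS nearly solves in five steps.

**Remark 2.** The proof of Theorem 1(a) and (b) works for all starting points in the ball $U_0$. This ball is exponentially small, and we make no claim about typical data. The theorem does not cover methods that decrease $\delta$, modify the Hessian, carry dual variables, or use step sizes excluded by Definition 2. It is also consistent with the other proposal of Bissantz et al., namely to run GIRLS for a while and switch to Newton's method afterwards.

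# 4 Consequences for different types of regression problems

**Small smoothing parameters.** Divide the data of Theorem 1 by $F(0)$ and take $\delta=F(0)^{-2}$. This multiplies the objective by a constant and leaves the iterates unchanged. The new problem has initial $L^1$ loss one, and $\log(1/\delta)$ is of order $d$. Hence there are problems with $O(\log^2(1/\delta))$ observations on which Newton's method, with any standard rule, needs at least $\delta^{-c}$ steps to halve the gap. Here $c>0$ is an absolute constant, and $\delta$ runs through a sequence tending to zero.

**Quantile regression.** At level $\kappa\in(0,1)$ and for $\delta=1$, the smoothed check function is $h(s)+(2\kappa-1)s$. Add to each observation $(X_i,Y_i)$ its mirror image $(-X_i,-Y_i)$. The linear terms cancel, and both the objective and its quadratic approximation from above are doubled. So Theorem 1 holds at every quantile level, with at most $6d^2$ observations.

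**Huber's estimator.** For Huber's loss, $F_1$ is itself the estimation criterion. It is piecewise quadratic, and Newton iterations with exact line search underlie the finite algorithm of Madsen & Nielsen (1990). Theorem 1(a) shows that such iterations can need more than $2^{d-1}-2$ steps. The Hessian is nonsingular during these steps, so provisions for singular systems play no role.

**Logistic regression.** For each residual $r(m)=Y-X^\top m$, introduce two binary observations with responses $0$ and $1$, covariate vector $-2X$ and known offset $2Y$. Their joint negative log-likelihood is

$$\log\big(1+e^{2r(m)}\big)+\log\big(1+e^{-2r(m)}\big)=2\log\cosh r(m)+2\log2 .$$

Thus parts (a)–(c) of Theorem 1 hold for logistic regression with offsets, started at $0$, with at most $6d^2$ observations. Newton's method coincides here with Fisher scoring, which is also called iteratively reweighted least squares in the literature on generalized linear models. On these data, Fisher scoring with any standard step size rule needs exponentially many steps to halve the gap, while the majorizing weights of GIRLS need at most five.
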